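\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}{Observation}

\begin{document}
\title{A Simpler Analysis of Single Source Single Sink Evacuation under Consistent Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
When a building has to be emptied, every occupant needs a route and a starting time, and no corridor may be overloaded. For one source and one sink, Mishra, Mazumdar and Pal proposed the algorithm SSEP. Their main theorem says that its evacuation time does not exceed that of the \emph{Capacity Constrained Route Planner (CCRP)}. Their proof fixes an order in which CCRP breaks ties, and rests on several informal observations about its execution.

We give a short, self-contained proof of this theorem, with equality, under an explicit form of that order: among the routes that arrive first, CCRP takes one that leaves last, and both algorithms settle any remaining tie by the same list of paths. The proof rests on one lemma about shortest paths. We also show that a tie-breaking assumption is unavoidable, because without one the inequality is false.
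\end{abstract}

\section{Introduction}
An evacuation plan moves people from a place of danger to an exit. The rooms and corridors on the way admit only a limited number of people per unit time, and we want the last person to get out early. We consider the case where everyone starts in one room and there is one exit.

Two greedy algorithms apply to this case. CCRP \cite{lu} repeatedly books the available route that reaches the exit first, and keeps a record of reservations for every time step. The \emph{Single Source Single Sink Evacuation Route Planner (SSEP)} of Mishra, Mazumdar and Pal \cite{mmp} keeps no such record. It repeatedly takes a shortest path and removes its capacity permanently. Theorem~1 of \cite{mmp} states that this cheaper method evacuates at least as fast as CCRP.

Neither algorithm specifies how ties are broken, and the proof in \cite{mmp} makes choices. It orders the routes with a common arrival time by transit time. It lets both algorithms select the same shortest path. It also identifies a route by its path and arrival time, which presumes a fixed way of spending delays. We make these three choices explicit, with delays spent at the source whenever possible, and call the resulting rule \emph{consistent tie-breaking}. Under this rule we prove that the two evacuation times are equal on every single source single sink network. We do not prove the inequality for arbitrary ties, since that statement is false: Section~\ref{sec:ties} shows that it fails if any one of the three choices is left free.

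The proof in \cite{mmp} starts from an execution of CCRP. It divides the execution into phases, adds virtual evacuees, and recovers the paths and capacities of SSEP by an induction with several cases. The periodic behavior of CCRP enters through three observations that are not fully proved. We go in the opposite direction. We write down the periodic schedule given by SSEP and show that every route is blocked by scheduled groups of equal or higher priority (Lemma~\ref{lem:block}). This one fact determines both the routes and the group sizes of CCRP, and only a count remains.

\section{Related Work}
Ford and Fulkerson \cite{ff} introduced \emph{temporally repeated flows}, which send a fixed amount along each of a set of paths at every time step. Our schedule is such a flow. The idea that distances from the source and to the sink delimit the times at which an edge is full comes from this theory; see the survey by Skutella \cite{skutella}. There it certifies that a flow is optimal. We use it to certify that a flow is greedy.

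Lu et al.\ \cite{lu} designed CCRP for any number of sources and sinks. With $p$ evacuees it may need $p$ route computations. Min and Neupane \cite{min} avoided reservations by using edge-disjoint paths. For a set $S_j$ of $j$ paths with capacities $C_i$ and transit times $T_i$, they defined the \emph{combined evacuation time}
\begin{equation}\label{eqn:cet}
CET(S_j)=\left\lceil \frac{p+\sum_{i=1}^{j}C_iT_i}{\sum_{i=1}^{j}C_i}\right\rceil-1 .
\end{equation}

Mishra et al.\ \cite{mmp} noticed that the paths may overlap, provided that their capacities fit together, and based SSEP on this. Theirs is the closest earlier work and the only earlier proof of the theorem known to us. Our Observation~\ref{obs:feasible} is this remark of theirs, and Lemma~\ref{lem:count} rearranges calculations from their paper. Both are proved again here. All comparisons refer to the arXiv text. The journal version announces the same theorem, but we have not seen its proof.

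Ruzika et al.\ \cite{ruzika} showed that greedily chosen shortest paths give an earliest arrival flow on series-parallel graphs. On general graphs they need not. Scheffler et al.\ \cite{scheffler} used graphs of the Braess type to show that equilibria of a packet routing game can have different costs. Our examples use the Braess graph too, and Example~\ref{ex:list} is essentially the smallest case of their Proposition~2.

\section{Problem Definition and Model}
The network is a directed graph with $n$ nodes and $m$ edges, possibly parallel. At time $0$ there are $p\ge1$ people at the source $s$. The sink $t\ne s$ is reachable from $s$. An \emph{element} is a node or an edge. Every element $x$ has a positive integer capacity $c(x)$; for a node we also allow $c(x)=\infty$. Every edge has a nonnegative integer travel time.

\begin{definition}
A \emph{path} is a simple path from $s$ to $t$. Its \emph{transit time}, or length, is the total travel time of its edges.
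\end{definition}

\begin{definition}
A \emph{route} is a path with an integer timetable. It departs from $s$ at time $0$ or later, crosses each edge in its travel time, and may wait at intermediate nodes.
\end{definition}

\begin{definition}
A route uses the \emph{slot} $(x,\tau)$ if it enters the element $x$ at time $\tau$, where $s$ counts as entered at the departure time. This slot can hold $c(x)$ people.
\end{definition}

A plan assigns a route to each person so that no slot is overloaded. Its \emph{evacuation time} is the last arrival time at $t$. One may also charge a route for every time step that it waits at an intermediate node. The proofs below hold unchanged in that variant.

\section{The Single Source Single Sink Problem}
Fix a \emph{list} of all paths in nondecreasing order of transit time, with paths of equal transit time in any order. The list only describes how ties are broken, and need not be constructed.

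\subsection{The SSEP Algorithm}
An element is \emph{saturated} when its remaining capacity is zero. A path is \emph{open} if it has no saturated element. Round $i=1,2,\ldots$ of SSEP has two steps.
\begin{enumerate}
\item Let $P_i$ be the first open path in the list. Let $T_i$ be its transit time, and let $C_i$ be the least remaining capacity of its elements.
\item Subtract $C_i$ from the remaining capacity of every element of $P_i$.
\end{enumerate}
For the analysis, we continue the rounds until no path is open. Each round saturates a new element, so this gives distinct paths $P_1,\ldots,P_K$ with $K\le m+n$ and $T_1\le\cdots\le T_K$. For every element $x$,
\begin{equation}\label{eqn:load}
\sum_{i\,:\,x\in P_i}C_i\le c(x),\quad\text{with equality if $x$ becomes saturated.}
\end{equation}
Put $T_{K+1}=\infty$ and $S_j=\{P_1,\ldots,P_j\}$. SSEP itself stops after the first round $k$ for which $k=p$ or $T_{k+1}>CET(S_k)$. It sends people along $P_1,\ldots,P_k$ at the rates $C_1,\ldots,C_k$, and its evacuation time is $CET(S_k)$.

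\subsection{The CCRP Algorithm and Consistent Tie-Breaking}
The \emph{room} on a route is the least unreserved capacity among its slots. While people remain at $s$, CCRP repeats two steps.
\begin{enumerate}
\item Among the routes with positive room, choose one that arrives earliest.
\item Book as many of the remaining people on it as its room allows, and reserve its slots for them.
\end{enumerate}

\begin{definition}
The \emph{key} of a route is the triple
\[
(\text{arrival time},\ -\,\text{departure time},\ \text{position of its path in the list}).
\]
Keys are compared lexicographically. Tie-breaking is \emph{consistent} if CCRP uses the same list as SSEP and always chooses a route of least key among those with positive room.
\end{definition}

For routes that arrive together and wait only at $s$, a later departure means a smaller transit time. So on these routes the key gives the order fixed in \cite[Observation~1]{mmp}.

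\subsection{The Periodic Schedule}
\begin{definition}
For each $i\le K$ and each integer $\sigma\ge0$, the \emph{schedule} contains a \emph{group} of size $C_i$ that departs at time $\sigma$ and follows $P_i$ without waiting. The key of a group is the key of its route.
\end{definition}

\begin{observation}\label{obs:feasible}
The schedule overloads no slot. Indeed, $(x,\tau)$ is used by at most one group on each path $P_i$ through $x$, and (\ref{eqn:load}) applies.
\end{observation}

\subsection{Analysis of the Two Algorithms}
\begin{lemma}\label{lem:block}
Every route $R$ uses a slot that is completely filled by groups whose keys are at most the key of $R$.
\end{lemma}

\begin{proof}
Let $Q$ be the path of $R$. No path is open at the end, so there is a first round $j$ that saturates an element $x$ of $Q$. Suppose that $R$ enters $x$ at time $\tau$.

Consider any $P_i$ through $x$. Then $i\le j$, so $Q$ was open when $P_i$ was chosen, and $P_i$ is not later than $Q$ in the list. The part of $P_i$ before $x$ is no longer than the part of $Q$ before $x$, and the same holds for the parts after $x$. Otherwise, substituting the part of $Q$ and removing cycles would give an open path shorter than $P_i$.

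Hence people who follow $P_i$ without waiting and enter $x$ at time $\tau$ depart no earlier than $R$ and arrive no later than $R$. In particular they depart at time $0$ or later, so the schedule contains such a group. Its key is at most that of $R$ in all three coordinates. By (\ref{eqn:load}), these groups, one for each $P_i$ through $x$, fill the slot $(x,\tau)$.\qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $T^*=CET(S_k)$ be the evacuation time of SSEP. The groups arriving before $T^*$ have total size less than $p$. The groups on $P_1,\ldots,P_k$ arriving by $T^*$ have total size at least $p$.
\end{lemma}

\begin{proof}
Put $L_j(\theta)=\sum_{i\le j}C_i(\theta-T_i+1)$. By (\ref{eqn:cet}), $CET(S_j)$ is the least integer $\theta$ with $L_j(\theta)\ge p$. We claim that $T_k\le T^*\le T_{k+1}$.

Either $k=1$ or $T_k\le CET(S_{k-1})$. In both cases $L_k(T_k-1)=L_{k-1}(T_k-1)<p$, which gives the first inequality. The second follows from the stopping rule unless $k=p$, and then $L_k(T_k)\ge k=p$ gives $T^*\le T_k\le T_{k+1}$.

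Exactly $\max(0,\theta-T_i+1)$ groups on $P_i$ arrive by time $\theta$. By the claim, the two totals are therefore $L_k(T^*-1)<p$ and $L_k(T^*)\ge p$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
On every single source single sink network, and for every number of evacuees, SSEP and CCRP have the same evacuation time under consistent tie-breaking. In particular, SSEP then finishes no later than CCRP.
\end{theorem}

\begin{proof}
A route with the same key as a group has the same path and no time to wait, so it is the route of that group. Only finitely many groups arrive by any given time. We can thus number the groups $g_1,g_2,\ldots$ by strictly increasing key. We show by induction that CCRP books them in this order, each at full size except possibly the last.

Suppose that it has booked exactly $g_1,\ldots,g_{r-1}$ at full size and that people remain. By Lemma~\ref{lem:block}, no route with a smaller key than $g_r$ has room. The room on the route of $g_r$ is at least the size of $g_r$ by Observation~\ref{obs:feasible}. It is at most this size by Lemma~\ref{lem:block}, since one of its slots is filled by groups among $g_1,\ldots,g_r$. So CCRP books $g_r$ next, at full size unless it runs out of people.

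Thus CCRP fills the groups in order of arrival until $p$ people are placed. By Lemma~\ref{lem:count}, the last person arrives at time $T^*$.\qed
\end{proof}

\begin{remark}
The list places no restriction on SSEP. Suppose that it picks an arbitrary shortest open path in each round. Among paths of equal transit time, list the chosen ones first, in the order of choice. The execution then follows this list. Hence \emph{every} execution of SSEP has the same evacuation time as some execution of CCRP.
\end{remark}

\section{Limitation of SSEP under Arbitrary Tie-Breaking}\label{sec:ties}
This section is not needed for the proof. It shows that each of the three choices in the tie-breaking rule matters. In particular, the order within one arrival time can change the evacuation time, contrary to \cite[Observation~1]{mmp}.

Take nodes $s,a,b,t$ of unlimited capacity and five edges of capacity $1$. The edges $sa$, $ab$ and $bt$ have travel time $1$. The edges $sb$ and $at$ have travel times $\alpha$ and $\beta$. The paths are $Z=sabt$, $X=sbt$ and $Y=sat$. Once SSEP takes $Z$, no path is open.

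\begin{example}[Order within one arrival time]
Let $\alpha=3$, $\beta=4$ and $p=5$. The transit times of $Z,X,Y$ are $3,4,5$, so SSEP must take $Z$ and finishes at time $7$. CCRP may book $Z$ departing at $0$, then $X$ departing at $0$, $1$ and $2$, and then $Y$ departing at $1$, all without waiting. No edge slot is used twice, and the arrival times are $3,4,5,6,6$. Each booking is an earliest one. Indeed, $bt$ delivers at most one person per time step, starting at time $3$. Arriving through $at$ before time $6$ requires the slot $(sa,0)$, which the first booking takes. So CCRP finishes at time $6$.
\end{example}

\begin{example}[Different lists]\label{ex:list}
Let $\alpha=\beta=2$ and $p=2$, so that all three paths have transit time $3$. If SSEP prefers $Z$, it finishes at time $4$. If CCRP uses keys based on the list $X,Y,Z$, it books $X$ and $Y$ departing at $0$ and finishes at time $3$.
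\end{example}

\begin{example}[Place of waiting]
To Example~\ref{ex:list}, add an edge $D=st$ of capacity $1$ and travel time $2$. Add a new source of unlimited capacity, joined to $s$ by two edges $e,f$ of capacity $2$ and travel time $0$. Let $p=4$, and let the common list begin with $eD,fD,eZ,fX,fY$. SSEP takes $eD$ and $eZ$ and finishes at time $4$. Suppose that CCRP ranks routes only by arrival time and then by the list. It first books $eD$ arriving at $2$. It may next book $eD$ departing at $0$, waiting at $s$, and arriving at $3$. The slot $(e,0)$ is now full, so it books $fX$ and $fY$ departing at $0$, and finishes at time $3$.
\end{example}

\section{Conclusion and Future Work}
With one source, one sink and consistent tie-breaking, CCRP simply repeats the paths of SSEP over time. This follows from one blocking lemma, and gives the theorem of Mishra et al.\ with equality. Under arbitrary tie-breaking, CCRP can finish strictly earlier than SSEP. We leave two questions.
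\begin{itemize}
\item Which other tie-breaking rules for CCRP preserve the inequality? The experiments in \cite{mmp} show small gaps in favor of SSEP, which cannot occur under the model and rule of Theorem~\ref{thm:main}.
\item Is there an analogue of Lemma~\ref{lem:block} for several sources, which may run out of people at different times?
\end{itemize}

\end{document}
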